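\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Eplus}{E_+^{\nu_1,\nu_2}}
\newcommand{\Esame}{E^{\nu_1,\nu_2}}

\title{Sharp bounds for optimal compatible transfer operators\\ in nonsymmetric two-grid methods}
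\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transfer operators of a two-grid method are called compatible if the coarse-grid correction is orthogonal in a prescribed $B$-inner product. Compatible operators are known to minimize the $B$-norm of the error operator if the smoothing step is $B$-normal. The same is known if the post-smoother is the $B$-adjoint of the pre-smoother and each is applied at most once.

Here we allow any numbers of smoothing steps and any smoother that contracts in the $B$-norm. We prove that if some pair of transfer operators has error norm $\eps\le1$, then a compatible pair of the same size has error norm at most $\varphi(\eps)\le\sqrt\eps$. The function $\varphi$ is explicit, and it is best possible when the same smoother is applied before and after the correction. With $r$ times as many coarse variables we obtain the bound $\eps^{r/(r+1)}$, and $\eps^{2r/(2r+1)}$ for the adjoint post-smoother. Compatibility costs nothing for one-sided smoothing, or for equally many steps of a smoother and its adjoint. For every other choice of step numbers, we show that the two power bounds are sharp up to a factor $9$, and that for $n$ unknowns it is NP-hard to approximate the best compatible error norm within a factor $2^n$.
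\end{abstract}

\section{Introduction}

We study algebraic two-grid methods for $Ax=b$, where the nonsingular matrix $A$ may be nonsymmetric and indefinite. If $A$ is Hermitian positive definite (HPD), the interpolation that minimizes the energy norm of the error operator is spanned by eigenvectors associated with the symmetrized smoother \cite{BraCaoKahFalHu,GarNab,XuZik}. The coarse-grid correction is then an orthogonal projection. For general $A$ the correction may be oblique and may amplify errors. This motivates the \emph{compatible} transfer operators of Southworth and Manteuffel \cite{SouMan}, for which the correction is orthogonal in the inner product of an HPD matrix $B$. Such corrections are also the basis of the $V$-cycle theory in \cite{NabRooB}.

Optimal compatible operators have been found in several settings. Xu \cite{Xu} treats one smoothing step in the norm of an HPD smoother. Krzysik et al.\ \cite{Krz}, building on \cite{Ali}, treat any number of steps in norms derived from a diagonalization of $M^{-1}A$, where $M^{-1}$ is the smoother. The work closest to ours is that of Nabben and Rooch \cite{NabRooA}, which also surveys the earlier one-step results. They consider an error operator $\Esame$ with the same pre- and post-smoother, and an operator $\Eplus$ with the $B$-adjoint post-smoother. They prove that a compatible pair is optimal among all pairs for $\Eplus$ with $(\nu_1,\nu_2)\in\{(0,1),(1,0),(1,1)\}$, and for arbitrary $\nu_1,\nu_2$ if $M^{-1}A$ is $B$-normal.

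In all these results, two positive semidefinite matrices that describe pre- and post-smoothing commute. We are not aware of an optimality result for compatible operators without this property. It can already fail for $E^{1,1}$ and for $E_+^{1,2}$.

In this paper we remove the restrictions on $\nu_1$, $\nu_2$ and on normality, and keep only the smoothing assumption $\norm{I-M^{-1}A}_B<1$. Let $\eps_k$ and $\gamma_k$ be the smallest error norms with $k$ coarse variables among all pairs and among compatible pairs, respectively. Our main result is
\[
  \eps_{n_c}\le\gamma_{n_c}\le\varphi(\eps_{n_c}),
\]
where the algebraic function $\varphi$ is given in Definition~\ref{def:phi}. For $\Esame$ with any $\nu_1,\nu_2\ge1$, it is the exact worst case over all dimensions and smoothers. It satisfies $\varphi(\eps)=\eps+\frac12(1-\eps)^2+O((1-\eps)^3)$ as $\eps\to1$, and $\varphi(\eps)\sim(4/27)^{1/4}\sqrt\eps$ as $\eps\to0$. Thus compatibility is free to first order for slow methods, but it can double the number of iterations that the norm guarantees for fast ones. A second construction gives, for $rk\le n_c$,
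\[
  \gamma_{n_c}\le\eps_k^{\,r/(r+1)}\quad\text{for }\Esame,
  \qquad
  \gamma_{n_c}\le\eps_k^{\,2r/(2r+1)}\quad\text{for }\Eplus .
\]
We also determine the step numbers for which the equality $\gamma_{n_c}=\eps_{n_c}$ of \cite{NabRooA} holds for all smoothers. These are $\nu_1\nu_2=0$ for both operators, and $\nu_1=\nu_2$ for $\Eplus$. For all other step numbers, the two bounds with $r=\lfloor n_c/k\rfloor$ are sharp up to a factor $9$, and approximating $\gamma_{n_c}$ is NP-hard.

Section~\ref{sec:forms} provides the tools on Hermitian forms, and section~\ref{sec:amg} introduces the two-grid setting and the commuting case. Section~\ref{sec:opt} contains the upper bounds, their sharpness and the complexity result.

\section{Projections and Hermitian forms}\label{sec:forms}

Norms without a subscript are Euclidean or spectral norms. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We use Sylvester's law of inertia, the Courant--Fischer theorem and Schur complements without further comment; see \cite{HorJoh}.

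Let $G_1,G_2\succeq0$ be of order $n$, and let $Q=UU^H$ with $U^HU=I$ be the orthogonal projection onto $\W\subseteq\C^n$. We are interested in
\begin{equation}\label{eq:g}
  g(\W):=\norm{G_2^{1/2}QG_1^{1/2}}=\norm{(U^HG_2U)^{1/2}(U^HG_1U)^{1/2}}.
\end{equation}
The square of either expression is the largest eigenvalue of $(U^HG_2U)(U^HG_1U)$. In particular, $g$ is symmetric in $G_1$ and $G_2$. The second part of the next lemma is a form of the Kantorovich inequality.

\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item[(1)] For $1\le m\le\dim\W$ there is an $m$-dimensional $\W'\subseteq\W$ with $g(\W')\le g(\W)$.
\item[(2)] If $G$ is HPD with spectrum in $[h/\kappa,h\kappa]$, then $\norm{G^{-1/2}QG^{1/2}}\le\frac12(\kappa+\kappa^{-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose $U$ such that $U^HG_1U$ is diagonal. We have $g(\W)=\norm{G_2^{1/2}U(U^HG_1U)^{1/2}}$, and deleting columns of $U$ deletes columns of this matrix.

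(2) We may take $h=1$. Put $b=\frac12(\kappa+\kappa^{-1})$ and $Z=U^HGU$. From $G+G^{-1}\preceq2bI$ we get $Z^{1/2}(U^HG^{-1}U)Z^{1/2}\preceq2bZ-Z^2\preceq b^2I$.
\end{proof}

Bounds for $g$ can be read off from the inertia of the Hermitian form
\begin{equation}\label{eq:K}
  K_c(x,y)=x^HG_2x+y^HG_1y-2c\re(x^Hy),\qquad (x,y)\in\C^n\times\C^n,\quad c>0 .
\end{equation}

\begin{lemma}\label{lem:inertia}
Let $G_1,G_2$ be HPD.
\begin{enumerate}
\item[(1)] The number of negative (nonpositive) eigenvalues of $K_c$ equals the number of singular values of $G_2^{1/2}G_1^{1/2}$ that are less than (at most) $c$.
\item[(2)] If $\dim\W=m$ and $K_c\le0$ on an $m$-dimensional subspace of $\W\times\W$, then $g(\W)\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Schur complement of the block $G_1$ is $G_2-c^2G_1^{-1}$. It is congruent to $G_1^{1/2}G_2G_1^{1/2}-c^2I$, which gives (1). For (2), apply (1) to $U^HG_1U$ and $U^HG_2U$. All $m$ singular values of the last matrix in \eqref{eq:g} are then at most $c$.
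\end{proof}

Our main tool produces nonpositive subspaces that are Cartesian products. Its proof uses the generic case of the canonical form of Hermitian pencils \cite{LanRod}, which we derive directly. Passing from inertia conditions along a pencil to a single subspace is in the spirit of the theorem of Li and Sze on higher rank numerical ranges \cite{LiSze}.

\begin{lemma}\label{lem:product}
Let $F_1,F_2,C\in\C^{n\times n}$ with $F_1,F_2$ Hermitian. Assume that
\[
  L_s=\m{F_1&sC\\ sC^H&F_2}
\]
has at least $m$ negative eigenvalues for every $s\in[0,1]$. Then there are subspaces $\W_1,\W_2\subseteq\C^n$ with $\dim\W_1+\dim\W_2=m$ such that the form $L_1$ is nonpositive on $\W_1\times\W_2$.
\end{lemma}
\begin{proof}
By compactness of $[0,1]$, the assumption is stable under small perturbations. The conclusion passes to limits, since along a subsequence the two dimensions are constant and orthonormal bases converge. Hence we may assume that $C$ is nonsingular, and after a change of the second variable that $C=I$. Perturbing again, we may assume that $F_2F_1$ has $n$ distinct nonzero eigenvalues. Indeed, the product of its determinant and its discriminant is a polynomial in the real parameters of $F_1,F_2$ that does not vanish identically.

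Let $F_2F_1=Z\Lambda Z^{-1}$ with $\Lambda=\diag(\lambda_i)$. The congruence with $\diag(Z,Z^{-H})$ preserves product subspaces and $C=I$, and it yields $F_2F_1=\Lambda$. Then $F_1\Lambda=F_1F_2F_1=\Lambda^HF_1$, so the entry $(i,j)$ of $F_1$ vanishes unless $\lambda_j=\overline{\lambda_i}$. The same holds for $F_2=\Lambda F_1^{-1}$. Thus $L_s$ is a direct sum of blocks of the following four types. We call a product subspace admissible if $L_1\le0$ on it.
\begin{enumerate}
\item[(a)] For a pair of nonreal eigenvalues, $F_1$ and $F_2$ are $2\times2$ with zero diagonal. The form $L_s$ vanishes on $\operatorname{span}(e_1)\times\operatorname{span}(e_2)$. This subspace is admissible, and the block has at most two negative eigenvalues.
\item[(b)] For $\lambda_i<0$, the scalars $F_1,F_2$ have opposite signs. The block has one negative eigenvalue, and one coordinate axis is admissible.
\item[(c)] For $\lambda_i=\theta^2$ with $\theta>0$ and $F_1<0$, rescaling gives $F_1=F_2=-\theta$. The block has two negative eigenvalues if $s<\theta$, and one otherwise. Either axis is admissible, and the whole block is admissible if $\theta>1$.
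\item[(d)] For $\lambda_i=\theta^2$ with $\theta>0$ and $F_1>0$, rescaling gives $F_1=F_2=\theta$. The block has one negative eigenvalue if $\theta<s$, and none otherwise.
\end{enumerate}
Consider a block (c) with parameter $\theta$ together with a block (d) with parameter $\theta'<\theta$. On their sum, $F_1=F_2=\diag(-\theta,\theta')$ and $C=I$. Therefore the two-dimensional subspace $\operatorname{span}((1,1)^T)\times\operatorname{span}((1,-1)^T)$ is admissible.

Let $m_0$ be the number of blocks (b) plus twice the number of blocks (a) and (c). Let $\theta_1<\dots<\theta_l$ be those parameters of blocks (c) that are at most $1$, and put $\theta_0=0$. Let $\pi_j$ be the number of blocks (d) with parameter less than $\theta_j$, and set
\[
  \delta=\max_{0\le j\le l}(j-\pi_j)\ge0 .
\]
The matrix $L_{\theta_j}$ has at most $m_0-j+\pi_j$ negative eigenvalues. Hence $m\le m_0-\delta$.

For $\delta<j\le l$, pair the block (c) with parameter $\theta_j$ with the block (d) that has the $(j-\delta)$th smallest parameter. This is possible because $j-\delta\le\pi_j$. Use a single axis in each of the blocks (c) with $1\le j\le\delta$. Together with the blocks (a), (b) and the blocks (c) with $\theta>1$, this gives an admissible subspace of dimension $m_0-\delta\ge m$. Shrinking its factors completes the proof.
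\end{proof}

\section{Compatible transfer operators in nonsymmetric AMG}\label{sec:amg}

We adopt the algebraic multigrid (AMG) setting of \cite{NabRooA}. The matrices $A,M\in\C^{n\times n}$ are nonsingular, $B$ is HPD, and $1\le n_c<n$. We write $\norm{X}_B=\norm{B^{1/2}XB^{-1/2}}$, and $X^+=B^{-1}X^HB$ is the $B$-adjoint. A matrix is $B$-normal if it commutes with its $B$-adjoint.

\subsection{The coarse-grid correction}

For $P,R\in\C^{n\times n_c}$ with $R^HAP$ nonsingular, let
\[
  \Pi_A(P,R)=P(R^HAP)^{-1}R^HA .
\]
Every projection of rank $n_c$ has this form: write it as $PZ^H$ with $Z^HP=I$ and take $R=A^{-H}Z$. The pair $(P,R)$ is \emph{compatible} if $\Pi_A^+=\Pi_A$. Any $P$ of full rank is compatible with $R_*=A^{-H}BP$, and $\Pi_A(P,R_*)$ is the $B$-orthogonal projection onto the range of $P$ \cite{NabRooA,SouMan}. Choosing a compatible correction therefore amounts to choosing a coarse space.

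\subsection{The iteration matrices}

With $S=I-M^{-1}A$ and integers $\nu_1,\nu_2\ge0$, the two error operators are
\[
  \Esame=S^{\nu_2}(I-\Pi_A)S^{\nu_1},\qquad
  \Eplus=(S^+)^{\nu_2}(I-\Pi_A)S^{\nu_1}.
\]
The \emph{smoothing assumption} is $\norm{S}_B<1$. Both operators are of the form
\[
  \mathcal E(P,R)=S_2(I-\Pi_A(P,R))S_1,
\]
and the smoothing assumption implies $\norm{S_1}_B\le1$ and $\norm{S_2}_B\le1$.

\begin{definition}
For $1\le k<n$, let $\gamma_k$ be the minimum of $\norm{\mathcal E(P,R)}_B$ over all compatible pairs $P,R\in\C^{n\times k}$, and let $\eps_k=\sigma_{k+1}(B^{1/2}S_2S_1B^{-1/2})$.
\end{definition}

The similarity $X\mapsto B^{1/2}XB^{-1/2}$ turns $B$-norms into spectral norms and $B$-adjoints into Hermitian transposes. From now on all proofs are written in these coordinates, that is, for $B=I$. With
\[
  G_1=S_1S_1^H,\qquad G_2=S_2^HS_2,
\]
the polar decompositions of $S_1$ and $S_2$ give
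\begin{equation}\label{eq:reduced}
  \gamma_k=\min_{\dim\W=n-k}g(\W),\qquad \eps_k=\sigma_{k+1}(G_2^{1/2}G_1^{1/2}).
\end{equation}
In the original coordinates, the subspace $\W$ corresponds to an interpolation $P$ with range $B^{-1/2}\W^\perp$ and to the restriction $R_*$. By Lemma~\ref{lem:proj}(1), $\gamma_k$ is nonincreasing in $k$.

The number $\eps_k$ serves as our benchmark. Its meaning is an elementary consequence of the Eckart--Young theorem.

\begin{lemma}\label{lem:benchmark}
Every pair $P,R\in\C^{n\times k}$ with $R^HAP$ nonsingular satisfies $\norm{\mathcal E(P,R)}_B\ge\eps_k$. If $\eps_k>0$, equality holds for some pair.
\end{lemma}
\begin{proof}
The matrix $S_2S_1-\mathcal E$ has rank at most $k$, which gives the inequality. Let $U\Sigma V^H$ be the singular value decomposition of $S_2S_1$ truncated to rank $k$. Then $\Pi=S_1V\Sigma^{-1}U^HS_2$ is a projection of rank $k$, namely the one used in balanced truncation \cite{Moore}. It satisfies $S_2\Pi S_1=U\Sigma V^H$.
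\end{proof}

If $\eps_k=0$, Theorem~\ref{thm:main} below shows, after scaling $S_1$ and $S_2$, that equality is attained as well. The projection in the last proof is oblique in general.

\subsection{Smoothing and eigenvalue problems}

The known optimality results are instances of the following observation.

\begin{proposition}\label{prop:commute}
If $S_1S_1^+$ and $S_2^+S_2$ commute, then $\gamma_{n_c}=\eps_{n_c}$. An optimal coarse space is spanned by $n_c$ common $B$-orthonormal eigenvectors for which the product of the two eigenvalues is largest.
\end{proposition}
\begin{proof}
In a common orthonormal eigenbasis, $G_2^{1/2}G_1^{1/2}$ is diagonal with nonnegative entries. The proposed correction deletes its $n_c$ largest entries.
\end{proof}

\begin{definition}
The operator $\Esame$ is of \emph{spectral type} if $\nu_1\nu_2=0$. The operator $\Eplus$ is of \emph{spectral type} if $\nu_1\nu_2=0$ or $\nu_1=\nu_2$.
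\end{definition}

For an operator of spectral type, $G_1=I$, $G_2=I$ or $G_1=G_2$. Hence Proposition~\ref{prop:commute} applies for every smoother. For $\Eplus$ with $(\nu_1,\nu_2)\in\{(0,1),(1,0),(1,1)\}$ it gives the eigenvectors of $SS^+$, which are the operators of \cite[Theorems~4.1 and~4.4]{NabRooA}. The proposition also applies whenever $S$ is $B$-normal, which is the situation of \cite[Theorems~4.8 and~4.10]{NabRooA}.

\section{Optimal compatible transfer operators}\label{sec:opt}

We now drop the assumption that $G_1$ and $G_2$ commute.

\subsection{Coarse spaces of equal size}

\begin{definition}\label{def:phi}
The function $\varphi:[0,1]\to[0,1]$ is given by $\varphi(\eps)=\gamma$, where $\eps,\gamma\ge0$ and
\begin{equation}\label{eq:phi}
  \eps^2=\frac{(1-2t)^2(1+t)}{1-t},\qquad
  \gamma^2=\frac{(1-2t)(1-2t^2)}{1-t^2},\qquad 0\le t\le\tfrac12 .
\end{equation}
\end{definition}

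Both expressions decrease strictly from $1$ to $0$, so $\varphi$ is continuous and increasing. For $t<\frac12$ we have
\[
  \frac{\gamma^2}{\eps^2}=\frac{1-2t^2}{1-3t^2-2t^3}\ge1,\qquad
  \frac{\gamma^4}{\eps^2}=\frac{(1-2t^2)^2}{(1-t^2)(1+t)^2}\le1 .
\]
Hence $\eps\le\varphi(\eps)\le\sqrt\eps$. Letting $t\to0$ and $t\to\frac12$ gives the expansions stated in the introduction.

\begin{theorem}\label{thm:main}
Let $\norm{S_1}_B\le1$ and $\norm{S_2}_B\le1$. Then there is a compatible pair $\hat P,\hat R\in\C^{n\times n_c}$ with
\[
  \norm{\mathcal E(\hat P,\hat R)}_B=\gamma_{n_c}\le\varphi(\eps_{n_c})\le\sqrt{\eps_{n_c}} .
\]
In particular, this holds for $\Esame$ and $\Eplus$ with arbitrary $\nu_1,\nu_2$ under the smoothing assumption.
\end{theorem}

\begin{proof}
The case $\eps_{n_c}=1$ is trivial. The quantities in \eqref{eq:reduced} depend continuously on $G_1,G_2$, and we may replace $G_i$ by $(1-\eta)G_i+\eta I$ and let $\eta\to0$. It thus suffices to prove $\gamma_{n_c}\le\gamma:=\varphi(\eps)$ for HPD matrices $G_1,G_2\preceq I$ and $\eps_{n_c}<\eps<1$. Put $m=n-n_c$.

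\emph{Step 1: parameters.} Let $t\in(0,\frac12)$ correspond to $\eps$ in \eqref{eq:phi}, and define
\[
  d=\sqrt{\frac{2t^3}{(1+t)(1-2t)}},\qquad p=\sqrt{1+d^2},\qquad u=p-\gamma,\qquad v=1-\gamma p .
\]
From $p^2=1+d^2$ we get $u>0$ and
\begin{equation}\label{eq:uv}
  u^2-v^2=d^2(1-\gamma^2)>0,\qquad vp-u=-\gamma d^2 .
\end{equation}
In terms of $t$ we have
\begin{gather*}
  p^2=\frac{(1-t)(1-2t^2)}{(1+t)(1-2t)},\qquad u=\frac{pt}{1-t},\qquad v=\frac{t(1+2t)}{1+t},\\
  1-\eps^2=\frac{2t(1-2t^2)}{1-t},\qquad 1-\gamma^2=\frac{t(2+t-4t^2)}{1-t^2}.
\end{gather*}
The numbers $1-\eps^2$, $2up$ and $2du\sqrt{1-\eps^2}$ equal $2t(1-2t^2)/((1-t^2)(1-2t))$ multiplied by $(1+t)(1-2t)$, $1-t$ and $2t^2$, respectively. Therefore
\begin{equation}\label{eq:zero}
  1-\eps^2-2up+2du\sqrt{1-\eps^2}=0 .
\end{equation}
Moreover, $\delta:=v^2-\gamma^2d^2=2v-(1-\gamma^2)=t^2/(1-t^2)$ satisfies
\begin{equation}\label{eq:delta}
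  4\gamma^2d^2(1-\gamma^2)=\frac{8(1-2t^2)(2+t-4t^2)}{1+t}\,\delta^2\ge\delta^2 .
\end{equation}

\emph{Step 2: a $2\times2$ inequality.} For $s\in[0,1]$ put $c=\max\{\eps,\gamma s\}<1$ and
\[
  \alpha=\sqrt{\frac{u+sv}{1-c}},\qquad \beta=\sqrt{\frac{u-sv}{1+c}},\qquad
  a=\m{\alpha\\ \beta},\qquad \Omega_s=\m{p+s&d\\ d&p-s}.
\]
By \eqref{eq:uv}, $\alpha$ and $\beta$ are positive. We claim that
\begin{equation}\label{eq:N}
  N_s:=\Omega_s-aa^T\succeq0 .
\end{equation}
For $s<1$ the matrix $\Omega_s$ is positive definite, so $N_s$ has a positive eigenvalue. It is then enough to show $\det N_s\ge0$, and the case $s=1$ follows by continuity. We have
\[
  \det N_s=1-s^2-\alpha^2(p-s)-\beta^2(p+s)+2d\alpha\beta .
\]
With \eqref{eq:uv} this gives $(1-c^2)\det N_s=\Psi(s,c)$, where
\begin{align}
  \Psi(s,c)&=(1-c^2)(1-s^2)-2up+2vs^2+2c\gamma d^2s+2d\sqrt{1-c^2}\sqrt{u^2-s^2v^2}\label{eq:Psi1}\\
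  &=(1-s^2)(\gamma^2-c^2)-d^2(c-\gamma s)^2-\Bigl(\sqrt{u^2-s^2v^2}-d\sqrt{1-c^2}\Bigr)^2.\label{eq:Psi2}
\end{align}
The two expressions agree because $\gamma^2-u^2-d^2=1-2up$ and $v^2-\gamma^2p^2=2v-1$.

First let $s\ge\eps/\gamma$, so that $c=\gamma s$. By \eqref{eq:uv}, the two terms in the last bracket of \eqref{eq:Psi2} are at least $d\sqrt{1-\gamma^2}$, and their squares differ by $(1-s^2)\delta$. With \eqref{eq:delta} we obtain
\[
  \Psi(s,\gamma s)\ge(1-s^2)^2\Bigl(\gamma^2-\frac{\delta^2}{4d^2(1-\gamma^2)}\Bigr)\ge0 .
\]
Now let $s\le\eps/\gamma$, so that $c=\eps$. By \eqref{eq:Psi1}, $\Psi(s,\eps)$ is a concave function of $s^2$. It vanishes at $s=0$ by \eqref{eq:zero}, and it is nonnegative at $s=\eps/\gamma$ by the first case. Hence it is nonnegative in between, which proves \eqref{eq:N}.

\emph{Step 3: inertia.} Let $\tau=p+d>1$, so that $\tau^{-1}=p-d$. Define $L_s$ as in Lemma~\ref{lem:product} with
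\begin{equation}\label{eq:F}
  F_1=\tau G_2+\tau^{-1}G_1-2\gamma I,\qquad F_2=\tau^{-1}G_2+\tau G_1-2\gamma I,\qquad C=G_1+G_2-2\gamma pI .
\end{equation}
Denote its variables by $(w_1,w_2)$, and let $z_1=(w_1+w_2)/\sqrt2$ and $z_2=(w_1-w_2)/\sqrt2$. With $J=\diag(1,-1)$ and $D_s=\diag(1+sp,1-sp)$, the form $L_s$ has the matrix
\[
  \widetilde L_s=\Omega_s\otimes G_2+(J\Omega_sJ)\otimes G_1-2\gamma D_s\otimes I
\]
in the variables $(z_1,z_2)$. Put $b=Ja$. The definitions of $\alpha$ and $\beta$ give
\[
  N_s+JN_sJ-2\gamma D_s=2\diag(u+sv-\alpha^2,\;u-sv-\beta^2)=-c\,(ab^T+ba^T).
\]
From \eqref{eq:N} and $G_1,G_2\preceq I$ we conclude
\[
  \widetilde L_s\preceq aa^T\otimes G_2+bb^T\otimes G_1-c\,(ab^T+ba^T)\otimes I .
\]
The right-hand side is the matrix of the form $K_c(\alpha z_1+\beta z_2,\,\alpha z_1-\beta z_2)$, and this substitution is invertible. Since $c\ge\eps>\eps_{n_c}$, Lemma~\ref{lem:inertia}(1) shows that $K_c$ has at least $m$ negative eigenvalues. Hence so does $L_s$, for every $s\in[0,1]$.

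\emph{Step 4: the coarse space.} Take $\W_1,\W_2$ from Lemma~\ref{lem:product}, and let $\W$ be an $m$-dimensional subspace containing $\W_1+\W_2$. By \eqref{eq:K} and \eqref{eq:F},
\[
  L_1(w_1,w_2)=K_\gamma\bigl(\tau^{1/2}w_1+\tau^{-1/2}w_2,\ \tau^{-1/2}w_1+\tau^{1/2}w_2\bigr).
\]
This substitution is invertible because $\tau>1$. It maps $\W_1\times\W_2$ onto an $m$-dimensional subspace of $\W\times\W$ on which $K_\gamma\le0$. Lemma~\ref{lem:inertia}(2) yields $g(\W)\le\gamma$.
\end{proof}

For generic data the proof is constructive. The space $\W$ is assembled from one eigendecomposition of order $n$, as in Lemma~\ref{lem:product}.

\subsection{Larger coarse spaces}

The second construction uses additional coarse variables. It also benefits from the adjoint post-smoother, even for coarse spaces of equal size. For an integer $q\ge1$, let $\psi_q:[0,1]\to[0,1]$ be the inverse of the increasing function
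\[
  \gamma\mapsto\frac{2\gamma^{1+1/q}}{1+\gamma^{2/q}} .
\]
Then $\eps\le\psi_q(\eps)\le\eps^{q/(q+1)}$.

\begin{theorem}\label{thm:bands}
Let $r,k\ge1$ be integers with $rk\le n_c<n$.
\begin{enumerate}
\item[(1)] If $\norm{S_1}_B\le1$ and $\norm{S_2}_B\le1$, then $\gamma_{n_c}\le\psi_r(\eps_k)\le\eps_k^{\,r/(r+1)}$.
\item[(2)] For $\Eplus$ under the smoothing assumption, $\gamma_{n_c}\le\psi_{2r}(\eps_k)\le\eps_k^{\,2r/(2r+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q=r$ in case (1) and $q=2r$ in case (2). In case (2) we have $G_i=S^{\nu_i}(S^{\nu_i})^H$. By the symmetry of \eqref{eq:reduced} we may assume $\nu_1\le\nu_2$, and then $G_2\preceq G_1$. The perturbation in the proof of Theorem~\ref{thm:main} preserves this order. So we may again assume that $G_1,G_2$ are HPD and that $\eps_k<\eps<1$. Put $\gamma=\psi_q(\eps)$ and $\kappa=\gamma^{-1/q}>1$. Then
\begin{equation}\label{eq:kappa}
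  \gamma=\tfrac12(\kappa+\kappa^{-1})\,\eps\ge\eps .
\end{equation}

We split $\C^n=\V_0\oplus\dots\oplus\V_r$ into orthogonal spectral subspaces of $G_1$. The eigenvalues on $\V_0$ are less than $\kappa^{-2r}$, and those on $\V_j$ lie in $[\kappa^{-2j},\kappa^{-2j+2}]$ for $j\ge1$. Define the HPD matrix $F$ by
\[
  F=\gamma^2G_1^{-1}\ \text{ on }\V_0,\qquad F=\eps^2G_1^{-1}\ \text{ on }\V_0^\perp .
\]
Since $G_2-F\preceq G_2-\eps^2G_1^{-1}$ and $\eps>\eps_k$, the matrix $G_2-F$ has at most $k$ positive eigenvalues. For a unit vector $x\in\V_0$ we have
\[
  x^HFx>\gamma^2\kappa^{2r}=\kappa^{2r-2q}\ge x^HG_2x .
\]
The last step uses $G_2\preceq I$ if $q=r$, and $G_2\preceq G_1$ if $q=2r$. Thus the $\V_0$-block of $G_2-F$ is negative definite. Its Schur complement $\Sigma$ acts on $\V_0^\perp$ and has at most $k$ positive eigenvalues. Let $\mathcal C\subseteq\V_0^\perp$ be spanned by the corresponding eigenvectors. For $x=x_0+x_1\in\mathcal C^\perp$ with $x_0\in\V_0$ and $x_1\in\V_0^\perp$, we get
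\begin{equation}\label{eq:schur}
  x^H(G_2-F)x\le x_1^H\Sigma x_1\le0 .
\end{equation}

Let $\mathcal P$ be the sum of the orthogonal projections of $\mathcal C$ onto $\V_1,\dots,\V_r$. Then $\mathcal C\subseteq\mathcal P$ and $\dim\mathcal P\le rk$. The orthogonal projection $Q$ onto $\W=\mathcal P^\perp$ leaves each $\V_j$ invariant and is the identity on $\V_0$. We use \eqref{eq:schur}, then Lemma~\ref{lem:proj}(2) on each of $\V_1,\dots,\V_r$, and finally \eqref{eq:kappa}. This gives
\[
  g(\W)\le\norm{F^{1/2}QG_1^{1/2}}\le\max\bigl\{\gamma,\ \tfrac12(\kappa+\kappa^{-1})\eps\bigr\}=\gamma .
\]
Since $\dim\W\ge n-n_c$, Lemma~\ref{lem:proj}(1) completes the proof.
\end{proof}

The elimination of $\V_0$ is related to low-rank approximation with fixed columns \cite{GolHofSte}. If $\eps_k>0$ and $r\ge\log_2(1/\eps_k)$, then $\psi_r(\eps_k)^{-1/r}\le2$, and \eqref{eq:kappa} gives $\gamma_{n_c}\le\frac54\eps_k$. A logarithmic enlargement of the coarse space therefore reduces the loss to a constant factor.

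\subsection{Sharpness of the bounds}

All lower bounds use $B=M=I$ and $A=I-\theta S$, where $S$ is a cyclic block shift and $\theta>0$ is chosen so that $\norm{\theta S}<1$. Then $A$ is nonsingular and the smoothing assumption holds. The factor $\theta$ multiplies all $\eps_k$ and $\gamma_k$ by $\theta^\nu$, where $\nu=\nu_1+\nu_2$, so we compute with $S$ itself.

The shift with square weights $T_j$ is defined by $(Sx)_j=T_jx_{j-1}$, with block indices taken cyclically. Put
\[
  Y_j=T_j\cdots T_{j-\nu_1+1},\qquad
  X_j=\begin{cases}T_{j+\nu_2}\cdots T_{j+1}&\text{for }\Esame,\\ (T_j\cdots T_{j-\nu_2+1})^H&\text{for }\Eplus.\end{cases}
\]
Up to permutations of block rows and block columns, $S_2QS_1$ has the blocks $X_iQ_{ij}Y_j$. Hence $G_1=\diag(Y_jY_j^H)$ and $G_2=\diag(X_j^HX_j)$, and the singular values of $S_2S_1$ are those of the matrices $X_jY_j$. Moreover,
\begin{equation}\label{eq:block}
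  \norm{S_2QS_1}\ge\norm{X_jQ_{jj}Y_j},
\end{equation}
with equality if $Q$ vanishes outside the block $(j,j)$.

\begin{theorem}\label{thm:exact}
Consider $\Esame$ with fixed $\nu_1,\nu_2\ge1$, and let $0<\eps<1$. The supremum of $\gamma_{n_c}$ over all $n$, $n_c$, $A$, $M$, $B$ that satisfy the smoothing assumption and $\eps_{n_c}\le\eps$ equals $\varphi(\eps)$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Let $t$ and $\gamma$ be as in \eqref{eq:phi}. Choose unit vectors $h_1,h_2\in\mathbb R^2$ with $(h_1^Th_2)^2=t^2/(1-t^2)$, and put $H_i=I-2t\,h_ih_i^T$. Let $\sigma>0$ be the sine of the angle between the two vectors, so that $\gamma=\sigma\sqrt{1-2t}$. The matrix $H_1H_2$ has determinant $(1-2t)^2$ and trace $2-4t+4t^4/(1-t^2)$. Its eigenvalues are therefore $(1-t)/(1+t)$ and $\eps^2$.

For $y>0$ and $\xi=\frac12(y+y^{-1})$, the smallest eigenvalue of $yH_2+y^{-1}H_1$ is
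\[
  2(1-t)\xi-2t\sqrt{\xi^2-\sigma^2}\ge2\gamma .
\]
Indeed, the Cauchy--Schwarz inequality gives $t\sqrt{\xi^2-\sigma^2}+\sigma\sqrt{1-2t}\le(1-t)\xi$.

Take the shift with $2\nu$ blocks of order two, with $T_1=H_1^{1/2}$, $T_\nu=H_2^{1/2}$ and all other weights equal to $I$. Then $\norm S=1$ and $n=4\nu$. We choose $n_c=n-1$. For $j=\nu_1$ we have $Y_j=H_1^{1/2}$ and $X_j=H_2^{1/2}$, so $\eps_{n_c}\le\eps$. For any other $j$, the product $X_jY_j$ contains at most one of the weights $T_1,T_\nu$. Then one of $X_j^HX_j$ and $Y_jY_j^H$ is $I$, and the other is at least $(1-2t)I\succeq\gamma^2I$. Altogether,
\[
  yG_2+y^{-1}G_1\succeq2\gamma I\qquad\text{for all }y>0 .
\]
For a unit vector $x$, it follows that
\[
  g(\operatorname{span}x)=\sqrt{(x^HG_1x)(x^HG_2x)}=\min_{y>0}\tfrac12\,x^H(yG_2+y^{-1}G_1)x\ge\gamma .
\]
Hence $\gamma_{n_c}\ge\gamma$. Letting $\theta$ increase to $1$ proves the claim.
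\end{proof}

The remaining results concern all operators that are not of spectral type. For $\Eplus$ we may assume $\nu_1<\nu_2$, because exchanging $\nu_1$ and $\nu_2$ exchanges $G_1$ and $G_2$.

\begin{lemma}\label{lem:embed}
Let $X,Y$ be nonsingular matrices of the same order, and let $\zeta\ge0$. Consider the shift with blocks $0,\dots,\ell$, with $T_0=\zeta I$ and
\begin{align*}
  &\ell=\nu_1+\nu_2,\quad j_*=\nu_1,\quad T_{\nu_1}=Y,\quad T_{\nu_1+1}=X &&\text{for $\Esame$ with }\nu_1,\nu_2\ge1,\\
  &\ell=j_*=\nu_2,\quad T_{\nu_2}=Y,\quad T_1=Y^{-1}X^H &&\text{for $\Eplus$ with }1\le\nu_1<\nu_2 .
\end{align*}
Let all other weights be $I$. Then $X_{j_*}=X$ and $Y_{j_*}=Y$. For $j\ne j_*$, at least one of $X_j,Y_j$ contains the factor $T_0$. Neither contains a weight twice.
\end{lemma}
\begin{proof}
The formulas for $j_*$ follow by multiplication. For $\Esame$ the product $X_jY_j$, and for $\Eplus$ the matrix $X_j$, consists of $\ell$ cyclically consecutive weights. The one omitted weight has index $j-j_*$.
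\end{proof}

\begin{theorem}\label{thm:lower}
Fix an error operator that is not of spectral type, integers $1\le k\le n_c$, and $0<\eps<1$. Let $r=\lfloor n_c/k\rfloor$, and put $q=r$ for $\Esame$ and $q=2r$ for $\Eplus$. For every sufficiently large $n$ there is a real matrix $A$ such that, with $B=M=I$, the smoothing assumption holds and
\[
  \eps_k\le\eps,\qquad \gamma_{n_c}\ge\tfrac19\,\eps^{q/(q+1)} .
\]
\end{theorem}
\begin{proof}
Write $e=\eps^{q/(q+1)}$. If $\eps^{-1/(q+1)}\le9$, take $I-A=\eps^{1/\nu}I$, for which $\gamma_{n_c}=\eps_k=\eps\ge e/9$. Otherwise $\kappa:=\eps^{-1/(q+1)}/\sqrt2>6$. Put $\omega=\kappa^{r-q}$ and
\[
  Y=\diag(1,\kappa^{-1},\dots,\kappa^{-r})\otimes I_k,\qquad
  Z=\frac{(1,\dots,1)^T\otimes I_k}{\sqrt{r+1}},\qquad
  X=\Bigl(\eps^2Y^{-2}+\frac{\omega^2}{2}ZZ^T\Bigr)^{1/2}.
\]
Since $\eps^2\kappa^{2q}\le\frac12$, we have $\norm X\le\omega\le1$. If $q=2r$, then also $\norm{Y^{-1}X^H}\le\kappa^r\omega=1$. Thus the shift of Lemma~\ref{lem:embed} with $\zeta=0$ satisfies $\norm S\le1$. We append zero rows and columns to reach order $n$, which does not affect \eqref{eq:block}. The nonzero singular values of $S_2S_1$ are those of $XY$. The matrix $YX^2Y-\eps^2I$ is positive semidefinite of rank $k$ and order $(r+1)k$, so $\eps_k=\eps$.

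Let $Q$ be an orthogonal projection of rank $n-n_c$ with $\norm{S_2QS_1}=\gamma_{n_c}$, and let $\widehat Q$ be its diagonal block with index $j_*$. This block has order $(r+1)k>n_c$. So the range of $Q$ contains a nonzero vector supported on it, and $\norm{\widehat Q}=1$. By \eqref{eq:block} and the definition of $X$,
\[
  \eps\norm{Y^{-1}\widehat QY}\le\gamma_{n_c},\qquad \frac{\omega}{\sqrt2}\norm{Z^T\widehat QY}\le\gamma_{n_c} .
\]
Partition $\widehat Q$ into blocks $\widehat Q_{ij}$ of order $k$, where $0\le i,j\le r$. Since $\widehat Q$ is Hermitian, the first inequality gives $\norm{\widehat Q_{ij}}\le\kappa^{-|i-j|}\gamma_{n_c}/\eps$. With $\eps\kappa=e/\sqrt2$ and $\kappa>6$ we obtain, for each $j$,
\[
  \sum_{i\ne j}\norm{\widehat Q_{ij}}\le\frac{2\gamma_{n_c}}{\eps(\kappa-1)}\le\frac{12\sqrt2}{5}\,\frac{\gamma_{n_c}}{e}.
\]
The second inequality, together with $\kappa^q=2^{-q/2}/e$ and $r+1\le2^q$, gives
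\[
  \Bigl\lVert\sum_i\widehat Q_{ij}\Bigr\rVert\le\sqrt{2(r+1)}\,\kappa^q\gamma_{n_c}\le\sqrt2\,\frac{\gamma_{n_c}}{e}.
\]
The norm of a Hermitian block matrix is at most its largest column sum of block norms. Therefore
\[
  1\le\max_j\Bigl(\Bigl\lVert\sum_i\widehat Q_{ij}\Bigr\rVert+2\sum_{i\ne j}\norm{\widehat Q_{ij}}\Bigr)\le\frac{29\sqrt2}{5}\,\frac{\gamma_{n_c}}{e}.
\]
Since $29\sqrt2/5<9$, the claim follows for $\theta<1$ sufficiently close to $1$.
\end{proof}

Taking $k=n_c$ and $\eps$ small shows that $\gamma_{n_c}/\eps_{n_c}$ is unbounded. Hence the operators of spectral type are exactly those for which a compatible pair is optimal among all pairs for every smoother. The theorem also shows that, in the worst case, a bound $\gamma_{n_c}\le C\eps_k$ with fixed $C$ requires $n_c/k$ to grow like $\log(1/\eps_k)$.

\subsection{The complexity of the exact minimum}

For operators of spectral type, $\gamma_{n_c}$ is obtained from a Hermitian eigenvalue problem. We now show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula exists for the other operators. We use that it is NP-complete to decide whether a given graph has an independent set of a given size \cite{Karp}.

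\begin{theorem}\label{thm:np}
Fix an error operator that is not of spectral type, and let $B=M=I$. Given $n_c$ and $A\in\mathbb Q^{n\times n}$ with $\norm{I-A}<1$, it is NP-hard to compute a number in the interval $[\gamma_{n_c},2^n\gamma_{n_c}]$.
\end{theorem}
\begin{proof}
Take a graph with $N$ vertices and adjacency matrix $\mathsf A$, and let $1\le m\le N$. With $\ell$ from Lemma~\ref{lem:embed}, put $n=(\ell+1)N$, $n_c=n-m$ and
\[
  \Theta=2^{n+2},\qquad \eta=\frac1{100N},\qquad \kappa=\frac{N\Theta}{\eta},\qquad
  \mu=\frac{\kappa^{-N}}2,\qquad \zeta=\frac{\ell\Theta}{\eta\mu^2}.
\]
Let $\Gamma=I+\mathsf A/(2N)$, so that $\frac12I\preceq\Gamma\preceq\frac32I$, and let $D=\diag(\kappa,\dots,\kappa^N)$. We use the shift of Lemma~\ref{lem:embed} with
\[
  X=D\Gamma^{-1/2},\qquad Y=\Gamma^{-1/2}D^{-1},\qquad Y^{-1}X^H=D^2 .
\]
The singular values of $Y$ are at least $\mu$, those of the other weights are at least $1$, and $\norm S=\zeta$.

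Suppose that the graph has an independent set of size $m$, and let $Z$ be the coordinate projection onto it. Then $Z\Gamma Z=Z$, so $\widehat Q=\Gamma^{1/2}Z\Gamma^{1/2}$ is an orthogonal projection of rank $m$. We have $X\widehat QY=DZD^{-1}=Z$. Placing $\widehat Q$ in block $j_*$ shows $\gamma_{n_c}\le1$.

Conversely, suppose that $\norm{S_2QS_1}\le\Theta$ for some $Q=UU^H$ with $U^HU=I_m$. For $j\ne j_*$, the product of the smallest singular values of $X_j$ and $Y_j$ is at least $\zeta\mu^2$. So \eqref{eq:block} gives $\norm{Q_{jj}}\le\eta/\ell$. The block rows $U_j$ of $U$ thus satisfy
\[
  U_{j_*}^HU_{j_*}=I-\sum_{j\ne j_*}U_j^HU_j\succeq(1-\eta)I .
\]
Hence $\widehat Q=U_{j_*}U_{j_*}^H$ has $m$ eigenvalues in $[1-\eta,1]$, and its other eigenvalues vanish. The Hermitian matrix $Z=\Gamma^{-1/2}\widehat Q\,\Gamma^{-1/2}$ therefore has $m$ eigenvalues of size at least $\frac23(1-\eta)$, and
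\[
  \norm Z\le2,\qquad \norm{Z\Gamma Z-Z}\le2\eta .
\]
By \eqref{eq:block} we have $\norm{DZD^{-1}}\le\Theta$. Since $Z$ is Hermitian, $|Z_{ij}|\le\Theta/\kappa=\eta/N$ for $i\ne j$. So the diagonal part $\Delta$ of $Z$ satisfies $\norm{Z-\Delta}\le\eta$. It follows that at least $m$ diagonal entries of $\Delta$ are at least $\frac23(1-\eta)-\eta\ge\frac12$, and that
\[
  \norm{\Delta\Gamma\Delta-\Delta}\le2\eta+6\eta+\eta<\frac1{8N}.
\]
If two of these $m$ entries belonged to adjacent vertices, $\Delta\Gamma\Delta$ would have an off-diagonal entry of size at least $1/(8N)$. Thus the graph has an independent set of size $m$.

It remains to produce rational data. Put $\theta=1/(2\zeta)$. The binomial series for $\Gamma^{-1/2}$ converges geometrically, and all parameters have polynomial bit length. In polynomial time we can therefore compute a rational matrix $\widetilde S$ with $\norm{\widetilde S-\theta S}\le\theta^\nu/(4\nu)$. Then $\norm{\widetilde S}<1$, and we take $A=I-\widetilde S$. Replacing $\theta S$ by $\widetilde S$ changes each compatible error norm by at most $\nu\norm{\widetilde S-\theta S}\le\theta^\nu$. For this $A$ we have $\gamma_{n_c}\le2\theta^\nu$ if an independent set of size $m$ exists. Otherwise $\gamma_{n_c}>(\Theta-1)\theta^\nu>2^{n+1}\theta^\nu$. A number in $[\gamma_{n_c},2^n\gamma_{n_c}]$ distinguishes the two cases.
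\end{proof}

\subsection{Some remarks}

The bounds above cannot be obtained by keeping the coarse space that is optimal for $E_+^{1,1}$.

\begin{example}
Let $B=M=I_3$, $n_c=1$, $0<b<a<1$ and
\[
  I-A=S=\m{0&a&0\\0&0&0\\0&0&b}.
\]
Then $SS^H=\diag(a^2,0,b^2)$, and the construction in \cite[Theorem~4.1]{NabRooA} selects $P=e_1$. With the compatible restriction we get $\norm{E^{1,1}}=b^2$ and $\norm{E_+^{2,1}}=b^3$, which can be arbitrarily close to $1$. On the other hand, $\eps_1=0$ for both operators, and the compatible pair with $P=e_3$ makes both of them vanish.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} extends by scaling to smoothers that do not contract. If $\beta=\norm{S_1}_B\norm{S_2}_B>0$, then $\gamma_{n_c}\le\beta\,\varphi(\eps_{n_c}/\beta)$. The same applies to Theorem~\ref{thm:bands}(1).
\end{remark}

\begin{remark}
The examples in Theorem~\ref{thm:exact} have $n_c=n-1$. Those in Theorem~\ref{thm:lower} allow arbitrarily small ratios $n_c/n$, at the cost of the factor $9$. The instances in Theorem~\ref{thm:np} have badly conditioned smoothing steps and exponentially small error norms, so they do not conflict with Theorem~\ref{thm:main}. As in \cite{NabRooA}, our transfer operators are dense in general. For real data those of Theorem~\ref{thm:bands} can be chosen real, whereas the proof of Theorem~\ref{thm:main} may produce complex ones.
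\end{remark}

\section{Conclusions}

We have extended the theory of optimal compatible transfer operators to arbitrary numbers of smoothing steps and to every smoother that contracts in the $B$-norm. For operators of spectral type, eigenvectors give a compatible pair that is optimal among all pairs. For all other operators, compatibility can increase the optimal error norm, and the best compatible norm is NP-hard to approximate. For $\Esame$ with $\nu_1,\nu_2\ge1$ and coarse spaces of equal size, the worst case is exactly $\varphi$. For $\Eplus$ with unequal positive step numbers, and for enlarged coarse spaces, we have determined the worst case up to a factor $9$. The exact constants in these cases remain open.

\end{document}
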